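# Unscented Kalman Inversion: Near-Optimal Gaussian Approximation for Rough Forward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unscented Kalman inversion (UKI) of Huang and Huang [1] builds a Gaussian approximation of a posterior distribution from evaluations of a black-box model, which need not be differentiable. In this paper, we analyze its accuracy for every bi-Lipschitz forward map, over-determined or not, at every noise level. The constants do not depend on the number of observations. From a warm start, which a derivative-free search provides, the unmodified UKI is accurate whenever any Gaussian is accurate. Its Hellinger error is bounded by a power of the error of the best Gaussian, and also by a weighted sum of the best errors at coarser noise levels. Summed over all dyadic noise levels and integrated over the true parameter, the squared errors of the UKI and of the best Gaussian are both comparable to the squared $L^2$ distance of the Jacobian from a constant. For a typical true parameter, the UKI error exceeds $\epsilon$ at only $\mathcal O(\epsilon^{-2})$ of the infinitely many small noise levels. The Laplace approximation and the extended Kalman inversion have none of these properties.

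## 1. Introduction

Calibrating a simulator against measurements is a routine task in climate science, geophysics and mechanics. The simulators are costly and often rough. Contact laws, switches and limiters create kinks, and small scales create oscillations. The task is to recover $\theta\in\mathbb R^d$, together with its uncertainty, from
$$y=\mathcal G(\theta)+\sigma\xi\in\mathbb R^N,\qquad \xi\sim\mathcal N(0,I). \tag{1.1}$$
A general noise covariance can be absorbed into $\mathcal G$, and averaging $M$ repeated measurements divides $\sigma$ by $\sqrt M$. The optimization approach minimizes a misfit $\Phi$. The Bayesian approach with an uninformative prior seeks a density $\pi$:
$$\Phi(\theta)=\frac{|y-\mathcal G(\theta)|^2}{2\sigma^2},\qquad \pi(\theta)\propto e^{-\Phi(\theta)}. \tag{1.2}$$

Kalman inversion applies a Gaussian filter, with mean $m_n$ and covariance $C_n$, to the artificial system $\theta_{n+1}=\theta_n+\omega_{n+1}$, $y=\mathcal G(\theta_{n+1})+\nu_{n+1}$. Huang and Huang [1] showed that the adaptive choice $\omega_{n+1}\sim\mathcal N(0,C_n)$, $\nu_{n+1}\sim\mathcal N(0,2\sigma^2I)$ makes the unscented filter converge to $\pi$ for well-posed linear problems. Their nonlinear theory concerns differentiable bijections at small noise. It describes stationary points of the extended Kalman inversion (ExKI), which uses derivatives, and reaches the UKI by analogy. They leave over-determined problems open.

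The experiments in [1] single out injectivity and Lipschitz continuity as the properties that matter. We assume only the quantitative form of these two properties:
$$|\theta-\theta'|\le|\mathcal G(\theta)-\mathcal G(\theta')|\le\kappa|\theta-\theta'|\qquad(\theta,\theta'\in\mathbb R^d). \tag{1.3}$$
The lower constant is normalized to one by rescaling the data. We ask when the UKI recovers the posterior, and whether another Gaussian approximation could do much better.

### 1.1. Literature Review

The UKI was introduced in [2]. Its Bayesian form [1] was extended to Gaussian priors in [3] and related to Fisher–Rao gradient flows in [4]. The convergence theorems for the inflated iteration in [3], and recently in [5], concern linear maps. Mean-field ensemble Kalman filters are accurate when the underlying distributions are assumed close to Gaussian [6]. Dunbar, Duncan, Stuart and Wolfram [7] showed by formal multiscale expansions that ensemble Kalman methods average out periodic fluctuations of the model. In filtering, it is standard to read sigma point methods as linear regression and to use the residual as a measure of nonlinearity [8, 9].

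Error estimates for Laplace and variational Gaussian approximations [10, 11, 12, 13] rest on Taylor expansions, and their constants involve higher derivatives. The classical Bernstein–von Mises theorem [14] applies where $\mathcal G$ is differentiable, hence almost everywhere under (1.3). It provides neither a bound that is uniform over this class nor a guarantee for an algorithm.

We replace Taylor expansion by quantitative differentiation. Dorronsoro [15] proved that the distances of a function from affine functions, measured over all locations and scales, have a square sum comparable to its Dirichlet energy. Hytönen and Naor [16] gave a heat flow version. The Fourier estimate in Appendix D is the Hilbert space case of Dorronsoro's theorem, and the telescoping argument in Appendix C is the classical one of Marchaud and Campanato [17]. Our contribution is to link these quantities, in both directions, to the posterior and to the UKI.

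### 1.2. Our Contributions

- We bound the error of the UKI by the $L^2$ distance of $\mathcal G$ from affine maps at the noise scale. The estimate has no loss in the exponent, although the algorithm evaluates a rough function at adaptively chosen points.
- We prove a converse: a posterior that is close to some Gaussian forces $\mathcal G$ to be close to affine. Thus the UKI is asymptotically exact precisely when a Bernstein–von Mises theorem holds.
- We identify the total error over all noise levels up to constants. In this measure the UKI is within a constant factor of the best Gaussian, for each individual forward map.
- We give examples showing that the bounds across noise levels are sharp, and that they fail for the ExKI and the Laplace approximation.

Section 2 recalls the algorithm, Section 3 states the theorems, and Section 4 applies them. Proofs are collected in the appendices.

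## 2. The Algorithm

### 2.1. Unscented Kalman Inversion (UKI)

We use the iteration of [1] without change. Put $\zeta=\min(2,\sqrt d)$.

- **Prediction step.** Let $S$ be the Cholesky factor of $2C_n$, with columns $s_j$.
- **Sigma points.** Set $\theta^0=m_n$ and $\theta^{\pm j}=m_n\pm\zeta s_j$ for $1\le j\le d$. Evaluate $y^j=\mathcal G(\theta^j)$ for $-d\le j\le d$.
- **Analysis step.** Compute
$$\begin{aligned}
\widehat C^{\theta y}&=\frac1{2\zeta^2}\sum_{j\ne0}(\theta^j-\theta^0)(y^j-y^0)^T,\\
\widehat C^{yy}&=\frac1{2\zeta^2}\sum_{j\ne0}(y^j-y^0)(y^j-y^0)^T+2\sigma^2I,\\
m_{n+1}&=m_n+\widehat C^{\theta y}(\widehat C^{yy})^{-1}(y-y^0),\\
C_{n+1}&=2C_n-\widehat C^{\theta y}(\widehat C^{yy})^{-1}(\widehat C^{\theta y})^T .
\end{aligned}$$

We write $\gamma_n=\mathcal N(m_n,C_n)$.

### 2.2. Choice of Initialization

From now on $x$ denotes the true parameter, so that $y=\mathcal G(x)+\sigma\xi$.

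**Definition 2.1 (Warm start).** Let $R\ge1$. A pair $(m_0,C_0)$, which may depend on the data, is *$R$-warm* if
$$R^{-1}\sigma^2I\preceq C_0\preceq R\sigma^2I,\qquad \mathbb E\exp\frac{|m_0-x|^2}{R\sigma^2}\le R .$$

A coarse-to-fine search produces such a pair. Suppose that $|z_0-x|\le r_0$. Let $r_k=2^{-k}r_0$, and let $\mathcal S$ be a finite $1/(8\kappa)$-net of the unit ball containing $0$. Choose $z_{k+1}$ to minimize $\Phi$ on $z_k+r_k\mathcal S$. Stop at the first index $k_*$ with $r_{k_*}\le\sigma$.

**Proposition 2.2.** *Under (1.3), the pair $(z_{k_*},\sigma^2I)$ is $R$-warm, with $R$ depending only on $d$ and $\kappa$.*

*Proof.* See Appendix A.

The search takes $|\mathcal S|\,k_*$ evaluations. This is logarithmic in $r_0/\sigma$ and exponential in $d$. In the Gaussian prior setting of Section 4.1, no search is needed.

## 3. Theoretical Insights

Throughout, (1.3) holds and the UKI has an $R$-warm start for each $(x,\sigma)$, chosen measurably. The letters $K$ and $c$ denote positive constants that may change from line to line. They, and the constants implicit in $\lesssim$ and $\asymp$, depend only on $(d,\kappa,R)$. In particular they do not depend on $N$, $x$ or $\sigma$.

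We use the Hellinger distance, $d_H(p,q)^2=\frac12\int(\sqrt p-\sqrt q)^2\le1$. The total variation distance is at most $\sqrt2\,d_H$, so $d_H$ controls the probabilities of all credible sets. Define
$$\mathcal E_{\rm UKI}(x,\sigma)^2=\mathbb E\limsup_{n\to\infty}d_H(\gamma_n,\pi)^2,\qquad
\mathcal E_{\rm best}(x,\sigma)^2=\mathbb E\inf_{\gamma\ \rm Gaussian}d_H(\gamma,\pi)^2 .$$
The infimum is taken after seeing the data. Hence no method that returns a Gaussian has an error below $\mathcal E_{\rm best}$, whatever its cost.

### 3.1. The Fixed Noise Setting

The model at the noise scale is $\mathcal G_{x,\sigma}(u)=\sigma^{-1}(\mathcal G(x+\sigma u)-\mathcal G(x))$. We measure its nonlinearity by
$$\beta(x,\sigma)^2=\min_{\ell\ \rm affine}\int_{\mathbb R^d}|\mathcal G_{x,\sigma}(u)-\ell(u)|^2e^{-c_0|u|^2}\,du, \tag{3.1}$$
where $c_0$ is fixed by the first theorem.

**Theorem 3.1.** *There is $c_0=c_0(d,\kappa,R)\in(0,1]$ such that, for all $x\in\mathbb R^d$, $\sigma>0$ and $n\ge0$,*
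$$\Big(\mathbb E\sup_{k\ge n}d_H(\gamma_k,\pi)^2\Big)^{1/2}\lesssim\beta(x,\sigma)+(3/4)^n .$$

*Proof.* See Appendix B.

**Remark.** If the Jacobian $d\mathcal G$ is Hölder continuous with exponent $s\le1$, then $\beta=\mathcal O(\sigma^s)$. The UKI reaches this accuracy in $\mathcal O(\log(1/\sigma))$ iterations, also for over-determined problems. For rough maps we do not claim that the iterates have a limit. The theorem says that they approach the posterior and stay near it.

Our main result shows that $\beta$ is in turn controlled by the best possible error.

**Theorem 3.2.** *There is $\vartheta=\vartheta(d,\kappa,R)>0$ such that, for all $x\in\mathbb R^d$ and $\sigma>0$,*
$$\mathcal E_{\rm best}(x,\sigma)\le\mathcal E_{\rm UKI}(x,\sigma)\lesssim\beta(x,\sigma)\lesssim
\min\Big\{\mathcal E_{\rm best}(x,\sigma)^{\vartheta},\ \sum_{k\ge0}2^{-k}\mathcal E_{\rm best}(x,2^k\sigma)\Big\}. \tag{3.2}$$

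*Proof.* See Appendix C.

**Corollary 3.3.** *Fix $x$. As $\sigma\to0$, the following are equivalent:*

1. *the posterior is asymptotically Gaussian, that is, $\mathcal E_{\rm best}(x,\sigma)\to0$;*
2. *the UKI is asymptotically exact, that is, $\mathcal E_{\rm UKI}(x,\sigma)\to0$;*
3. *$\beta(x,\sigma)\to0$.*

*For $0<s<1$, if one of the three quantities is $\mathcal O(\sigma^s)$, then so are the other two.*

*Proof.* Use the first term of the minimum in (3.2) for the equivalence. For the rates, use the second term and $\sum_k2^{-k}(2^k\sigma)^s=\mathcal O(\sigma^s)$. ∎

### 3.2. The Multiscale Setting

A rough map can be strongly nonlinear at any prescribed scale, so (1.3) gives no small error at a given $\sigma$. It does limit how often the error can be large.

Let $\mathbb D=\{2^k:k\in\mathbb Z\}$. With the unitary Fourier transform, define
$$\mathcal V_s(\mathcal G)=\int_{\omega\ne0}|\omega|^{2+2s}|\widehat{\mathcal G}(\omega)|^2\,d\omega .$$
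We set $\mathcal V_s=\infty$ if $\widehat{\mathcal G}$ is not locally square integrable away from $0$.

**Theorem 3.4.**

*(a) For every ball $B\subset\mathbb R^d$ of radius $r$,*
$$\frac1{|B|}\int_B\ \sum_{\sigma\in\mathbb D,\ \sigma\le r}\mathcal E_{\rm UKI}(x,\sigma)^2\,dx\le K. \tag{3.3}$$

*(b) With infinite values allowed,*
$$\int_{\mathbb R^d}\sum_{\sigma\in\mathbb D}\mathcal E_{\rm UKI}^2\,dx\ \asymp\ \int_{\mathbb R^d}\sum_{\sigma\in\mathbb D}\mathcal E_{\rm best}^2\,dx\ \asymp\ \mathcal V_0(\mathcal G)=\inf_{A\in\mathbb R^{N\times d}}\int_{\mathbb R^d}|d\mathcal G-A|_F^2\,dx. \tag{3.4}$$
*For $0<s<1$, the two sums with the weight $\sigma^{-2s}$ inserted are comparable to $\mathcal V_s(\mathcal G)$, with constants that also depend on $s$.*

*Proof.* See Appendix D.

**Remark.** Draw $x$ uniformly from $B$ and halve the noise indefinitely. By (3.3), the expected number of levels with $\mathcal E_{\rm UKI}>\epsilon$ is at most $K\epsilon^{-2}$. This bound is uniform over all maps satisfying (1.3).

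## 4. Applications

We consider four problems:

- a Gaussian prior problem, where injectivity and the initial search are unnecessary;
- an oscillatory problem, which separates the UKI from the ExKI;
- a helix problem, which tests the sharpness of Theorem 3.2;
- a lacunary problem, which shows that Theorem 3.4(a) is sharp.

### 4.1. Gaussian Prior Problem

Let $\mathcal G_0$ be any $L$-Lipschitz map. Consider $y=\mathcal G_0(\theta)+\sigma\xi$ with the prior $\mathcal N(\bar\theta,\sigma^2I)$. The prior and the noise are measured in the same unit, so $L$ is a signal-to-noise ratio.

Following [3], treat $\bar\theta=x+\sigma\xi'$ as further data, where $\xi'$ is an independent standard Gaussian vector. The posterior is then (1.2) for the map $\mathcal G(\theta)=(\mathcal G_0(\theta),\theta)$, which satisfies (1.3) with $\kappa=\sqrt{1+L^2}$. The prior itself is a $4d$-warm start, because $\mathbb E e^{|\xi'|^2/(4d)}\le\sqrt2$.

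All of Section 3 therefore applies to the UKI started at the prior, for every Lipschitz model. By Fubini's theorem, the integral over $x$ in (3.4) equals an integral over prior means, with the truth drawn from the prior.

For one analysis step with exact moments, there is also a version of (3.3) with an explicit, dimension-free constant. Let $\gamma^{\rm K}$ be obtained by matching a Gaussian to the first two moments of $(\theta,y)$ given $\bar\theta$, and then conditioning on $y$.

**Proposition 4.1.** *For $0<\sigma\le1$, let $\bar\theta\sim\mathcal N(0,(1-\sigma^2)I)$ and $\theta\mid\bar\theta\sim\mathcal N(\bar\theta,\sigma^2I)$, so that $\theta\sim\mathcal N(0,I)$. Then*
$$\int_0^1\mathbb E\,{\rm KL}(\pi\,\|\,\gamma^{\rm K})\,\frac{d\sigma}\sigma\le\frac14\,\mathbb E\big|d\mathcal G_0(\theta)-\mathbb E\,d\mathcal G_0(\theta)\big|_F^2 .$$

*Proof.* See Appendix E.

### 4.2. Oscillatory Model Problem

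Let $\mathcal G(\theta)=2\theta+\varepsilon\sin(\theta/\varepsilon)$, so that $\kappa=3$. Comparing with the tangent line and with $2\theta$ in Theorem 3.1 gives
$$\mathcal E_{\rm UKI}(x,\sigma)\lesssim\min(\sigma/\varepsilon,\ \varepsilon/\sigma).$$

The stationary point of the ExKI [1, Section 3.2] is $\mathcal N(m,\sigma^2/\mathcal G'(m)^2)$ with $m=\mathcal G^{-1}(y)$. This is also the Laplace approximation. The set of $y$ with $\mathcal G'(m)\ge5/2$ has period $4\pi\varepsilon$ and contains an interval of length $5\pi\varepsilon/3$. It therefore has probability at least $c$ when $\sigma\ge\varepsilon$.

By Lemma B.1 with $\ell(u)=2u$, the posterior is within $\mathcal O(\varepsilon/\sigma)$, in root mean square, of a Gaussian with variance $\sigma^2/4$. So the ExKI error is at least $c$ for every $x$ and every $\sigma\ge K\varepsilon$. Both bounds in (3.2) fail for the ExKI, and its sum in (3.3) grows at least like $\log(1/\varepsilon)$. The UKI is thus more accurate here than the derivative-based method that motivated it.

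### 4.3. Helix Model Problem

Let $\mathcal G(\theta)=(\theta,\cos\theta,\sin\theta)$, $x=0$ and $C_0=\sigma^2$, with $\sigma$ small. In the variable $u=\theta/\sigma$, the log-posterior is, up to a constant,
$$(\xi_1+\xi_3)u-\tfrac12(2+\sigma\xi_2)u^2+\mathcal O\big(\sigma^2(1+|\xi|)(1+u^4)\big).$$
Apply (B.2) and Lemma A.1 on the event $|\sigma\xi_2|\le1$, whose complement has exponentially small probability. The posterior is then within $\mathcal O(\sigma^2)$, in root mean square, of a Gaussian with precision $2+\sigma\xi_2$. Hence $\mathcal E_{\rm best}\lesssim\sigma^2$.

Changing $m_n$ only rotates the vectors $y^j-y^0$, so $C_n$ does not depend on the data. The Hellinger distance between Gaussians with precisions $p$ and $p'$ is at least $c\min(1,|\log(p/p')|)$. It follows that $\mathbb E\,d_H(\gamma_n,\pi)^2\gtrsim\sigma^2$ for every $n$. Fatou's lemma gives $\mathcal E_{\rm UKI}\gtrsim\sigma$.

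Consequently the weights $2^{-k}$ in (3.2) cannot be replaced by $2^{-pk}$ with $p>1$, and $\vartheta$ cannot exceed $1/2$.

### 4.4. Lacunary Model Problem

Let $\epsilon_k\ge0$ satisfy $\sum_{k\ge1}\epsilon_k^2\le1$. The Riesz products $\prod_{k\le n}(1+i\epsilon_k\cos4^k\theta)$ have modulus at most $\sqrt e$. Let $\varphi$ be their weak-* limit. Its Fourier coefficient at the frequency $4^k$ is $i\epsilon_k/2$.

The map $\mathcal G(\theta)=(\theta,\int_0^\theta\varphi)\in\mathbb R\times\mathbb C$ satisfies (1.3) with $\kappa=2$. By (D.2) and Bessel's inequality,
$$\int_0^{2\pi}\mathcal E_{\rm best}(x,4^{-k})^2\,dx\gtrsim\epsilon_k^2\qquad(k\ge1).$$
So every square-summable profile occurs as a lower bound, for all Gaussian approximations at once. Neither the exponent $2$ in (3.3) nor the count $\epsilon^{-2}$ can be improved.

## 5. Conclusion

For stable Lipschitz inverse problems, the warm-started UKI succeeds exactly when Gaussian approximation can succeed. Its total error over all noise levels is within a constant factor of the smallest possible, and is determined by the variation of the Jacobian.

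Apart from Proposition 4.1, our constants grow quickly with the number of parameters, and we have not optimized them. We have not found the best exponent $\vartheta$. Discontinuous maps and model error are outside the present theory.

## Appendix A. Rescaling and Proof of Proposition 2.2

In Appendices A–C we fix $(x,\sigma)$, write $G=\mathcal G_{x,\sigma}$, and use the variable $u=(\theta-x)/\sigma$. This change of variables preserves $d_H$ and commutes with the UKI. The truth is now $0$, the data are $\xi$, and the noise level is $1$. The map $G$ satisfies (1.3) and $G(0)=0$. The posterior is
$$\pi=f/Z,\qquad f(u)=\exp\big(\langle G(u),\xi\rangle-\tfrac12|G(u)|^2\big),\qquad Z=\int f .$$
Balls are closed and $B_\rho=B(0,\rho)$. Sums over $z$ run over $d^{-1/2}\mathbb Z^d$, so that the balls $B(z,1)$ cover $\mathbb R^d$.

**Lemma A.1.** *Let $W=\sup_u\big(|\langle G(u),\xi\rangle|-\frac14|G(u)|^2\big)\ge0$. With constants depending only on $d$ and $\kappa$, we have $\mathbb P(W>t)\lesssim e^{-ct}$ and $\mathbb E\,\pi(u)^2\lesssim e^{-c|u|^2}$. Moreover,*
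$$-W-\tfrac34\kappa^2|u|^2\le\log f(u)\le W-\tfrac14|u|^2,\qquad|\log Z|\le W+K. \tag{A.1}$$

*Proof.* Let $Y_z=\sup_{B(z,1)}|\langle G,\xi\rangle|$. The embedding $W^{1,2d}\subset L^\infty$ on a unit ball gives $\mathbb EY_z\lesssim1+|z|$. As a function of $\xi$, $Y_z$ is $\kappa(1+|z|)$-Lipschitz. Gaussian concentration therefore gives
$$\mathbb P(Y_z>t)\lesssim\exp\big(-ct^2/(1+|z|)^2\big).$$
If $W>t\ge1$, then $Y_z>c(t+(1+|z|)^2)$ for some $z$. A union bound proves the tail estimate. The bounds (A.1) follow from the definition of $W$ and (1.3).

Let $r=1/(1+|u|)$. By Jensen's inequality,
$$\pi(u)\le|B_r|^{-1}\exp\Big(\log f(u)-\operatorname*{avg}_{B(u,r)}\log f\Big).$$
The exponent is Gaussian, with mean and variance at most $\kappa^2$. Thus $\mathbb E\,\pi(u)^4\lesssim(1+|u|)^{4d}$. On the event $W\le|u|^2/16$, (A.1) gives $\pi(u)\lesssim e^{-|u|^2/8}$. On its complement, use Cauchy–Schwarz and the tail estimate. ∎

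*Proof of Proposition 2.2.* In the new variables, $|z_0|\le r_0$ and $r_{k_*}\le1$. Let $k\le k_*$ be the last index with $|z_k|\le r_k$. If $k=k_*$, then $|z_{k_*}|\le1$.

Otherwise, $z_k+r_k\mathcal S$ contains a point of norm at most $r_k/(8\kappa)$. Since $0\in\mathcal S$, the values $f(z_l)$ are nondecreasing. So (A.1) gives
$$|z_l|^2\le8W+\tfrac3{64}r_k^2\qquad(k<l\le k_*).$$
Because $|z_{k+1}|>r_k/2$, this forces $\frac{13}{64}r_k^2\le8W$. In all cases $|z_{k_*}|^2\le1+10W$, and Lemma A.1 completes the proof. ∎

## Appendix B. Proof of Theorem 3.1

Call $\ell(u)=b+Au$ *admissible* if $|b|\le1$ and $\frac12|u|\le|Au|\le2\kappa|u|$ for all $u$. Fix such a map and decompose
$$G=\ell+h,\qquad \xi-b=Aa+w,\qquad A^Tw=0 .$$
Put $P_*=A^TA$, $\gamma_*=\mathcal N(a,P_*^{-1})$ and $g(u)=\langle h(u),w\rangle$. The Gaussian $\gamma_*$ is the posterior of the affine model.

The map $h$ is $3\kappa$-Lipschitz. The vectors $a$ and $w$ are independent and Gaussian. The first has mean of norm at most $2$ and covariance $P_*^{-1}$. The second has mean of norm at most $1$ and covariance at most $I$. We write
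$$\mathcal I=\int|h(u)|^2e^{-c|u|^2}du, \tag{B.1}$$
where $c$ will be decreased finitely many times, independently of $\ell$.

**Lemma B.1.** $\mathbb E\,d_H(\pi,\gamma_*)^2\lesssim\mathcal I$.

*Proof.* Let $f_*>0$ be integrable, with integral $Z_*$, and put $\Delta=\log(f/f_*)$. We have
$$\Big\|\sqrt{f/Z}-\sqrt{f_*/Z_*}\Big\|_2^2\le\frac{4\|\sqrt f-\sqrt{f_*}\|_2^2}{\max(Z,Z_*)},\qquad(\sqrt f-\sqrt{f_*})^2\le\tfrac14\Delta^2(f+f_*).$$
Therefore
$$d_H(\pi,f_*/Z_*)^2\le\tfrac12\int\Delta^2\,(\pi+f_*/Z_*). \tag{B.2}$$

Take $f_*=\exp(\langle\ell,\xi\rangle-\frac12|\ell|^2)$, so that $f_*/Z_*=\gamma_*$. Then $\Delta=\langle h,\xi-\frac12(G+\ell)\rangle$, and $(\mathbb E\Delta(u)^4)^{1/4}\lesssim(1+|u|)|h(u)|$. The density $\gamma_*$ is bounded, and $\mathbb E\gamma_*$ is the density of $\mathcal N(\mathbb Ea,2P_*^{-1})$. Hence $\mathbb E\gamma_*(u)^2\lesssim e^{-c|u|^2}$. Now apply Cauchy–Schwarz and Lemma A.1 in (B.2). ∎

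The next lemma controls one iteration. Let $\Lambda=\max(R,8\kappa^2)$ and $\mathcal P=\{P:\Lambda^{-1}I\preceq P\preceq\Lambda I\}$. For a state with mean $m$ and precision $P$, define
$$e=\|P-P_*\|+|P(m-a)| .$$
Let $u^j$ be its sigma points, and let $u_*^j$ be those of the state $(a,P_*)$. The offsets $u_*^j-a$ are deterministic and bounded.

**Lemma B.2.** *There is a constant $K_1\ge1$ such that the following hold whenever $P\in\mathcal P$.*

1. *Both $\max_j|u^j-u_*^j|$ and $d_H(\mathcal N(m,P^{-1}),\gamma_*)$ are at most $K_1e$.*
2. *If $\delta:=\max_j(|h(u^j)|+|g(u^j)|)\le1/K_1$, then the next state satisfies $P^+\in\mathcal P$ and $e^+\le\frac12e+K_1\delta(1+e)$.*

*Proof.* Inversion and Cholesky factorization are smooth on the compact convex set $\mathcal P$, which contains $P_*$. Together with $d_H^2\le{\rm KL}$ and the formula for the divergence between Gaussians, this proves the first claim.

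Let $D$ and $V$ have the columns
$$D_j=\frac{G(u^j)-G(u^{-j})}{2\zeta},\qquad V_j=\frac{G(u^j)+G(u^{-j})-2G(m)}{2\zeta}.$$
Put $J=DS^{-1}$ and $T=(2I+VV^T)^{-1}$. Then $\widehat C^{\theta y}=SS^TJ^T$ and $\widehat C^{yy}=JSS^TJ^T+T^{-1}$. The Woodbury identity turns the update into
$$P^+=\tfrac12P+J^TTJ,\qquad P^+(m^+-m)=J^TT(\xi-G(m)).$$
Since $\xi-G(m)=w-A(m-a)-h(m)$, we obtain
$$P^+(m^+-a)=\tfrac12P(m-a)+J^TT\big[(J-A)(m-a)-h(m)\big]+J^TTw. \tag{B.3}$$

Both $D-AS$ and $V$ consist of differences of $h$ at the sigma points. Since $A^Tw=0$ and $\|S^{-1}\|\lesssim1$,
$$\|J-A\|+\|V\|+|J^Tw|+|V^Tw|\lesssim\delta .$$
Also $T=\frac12I-\frac12V(2I+V^TV)^{-1}V^T$. For $\delta\le1$ it follows that
$$\|P^+-\tfrac12(P+P_*)\|\lesssim\delta,\qquad|J^TTw|\lesssim\delta .$$
With (B.3), these give the bound on $e^+$. Finally, $2\Lambda^{-1}I\preceq P_*\preceq\frac12\Lambda I$, so $P^+\in\mathcal P$ when $\delta$ is small. ∎

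The norm of $w$ can be of order $\sqrt N$, but it enters only through the scalar field $g$. We now bound this field uniformly in $N$.

**Lemma B.3.** *Let $0<\lambda\le1$. For every ball $B$ of radius $\tau$,*
$$\mathbb P\Big(\sup_B(|h|+|g|)>\lambda\tau\Big)\le K_\lambda\Big(\operatorname*{avg}_B\ \min(1,|h|/\tau)^3\Big)^2 .$$

*Proof.* Rescaling $h$ preserves its Lipschitz constant, so we may take $\tau=1$. Let $\epsilon=\min(1,\sup_B|h|)$. Then $|h|\ge\epsilon/2$ on a part of $B$ of volume at least $c\epsilon^d$. The average on the right is therefore at least $c\epsilon^{d+3}$. This proves the claim if $\epsilon\ge\lambda/2$.

Suppose that $\epsilon<\lambda/2$, and let $p=3d+6$. Gaussian moments give $\mathbb E\|g\|_{L^p(B)}^p\lesssim\epsilon^p$ and $\mathbb E\|g\|_{W^{1,p}(B)}^p\lesssim1$. The Gagliardo–Nirenberg inequality
$$\|g\|_{L^\infty(B)}\lesssim\|g\|_{L^p(B)}^{1-d/p}\|g\|_{W^{1,p}(B)}^{d/p}$$
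and Hölder's inequality yield $\mathbb E\|g\|_{L^\infty(B)}^p\lesssim\epsilon^{p-d}=\epsilon^{2(d+3)}$. Apply Markov's inequality to the event $\sup_B|g|>\lambda/2$. ∎

*Proof of Theorem 3.1.* As the state approaches $(a,P_*)$, its sigma points are confined to shrinking balls around the $u_*^j$. The iteration can stall at distance $r$ only if $|h|+|g|$ is at least of order $r$ in those balls. Their centers have Gaussian densities, and this converts point values of $h$ into its $L^2$ norm.

*Step 1: contraction down to the largest bad radius.* Let $\lambda=1/(16K_1)$. Call $r\in\mathbb D$ *bad* if $|h|+|g|>\lambda\min(r,1)$ somewhere on $\bigcup_jB(u_*^j,K_1r)$. Let $\bar r$ be the least dyadic number that is at least $\max(1,e_0)$. Let $r_*$ be the largest bad $r\le\bar r$, or $0$ if there is none.

Suppose that $r_*<1$, and put $t_n=\max((3/4)^n\bar r,2r_*)$. We claim that $P_n\in\mathcal P$ and $e_n\le t_n$ for all $n$. This holds for $n=0$. Given it for $n$, let $r$ be the least dyadic number that is at least $t_n$. Then $r_*<r\le\bar r$ and $r<2t_n$, so $r$ is not bad. Lemma B.2 gives $P_{n+1}\in\mathcal P$ and
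$$e_{n+1}\le\tfrac12t_n+\tfrac1{16}\min(r,1)(1+r)\le\tfrac12t_n+\tfrac18r\le\tfrac34t_n\le t_{n+1}.$$
This proves the claim. If $r_*\ge1$, we use $d_H\le1$. In both cases,
$$\sup_{k\ge n}d_H(\gamma_k,\gamma_*)\le K_1\big((3/4)^n\bar r+2\min(r_*,1)\big). \tag{B.4}$$
Since $\bar r\lesssim1+|m_0|+|a|$, we have $\mathbb E\bar r^2\lesssim1$.

*Step 2: small bad radii.* Let $r\le1$. Condition on $a$, which is independent of $w$. Apply Lemma B.3 with $\tau=K_1r$ and threshold $\lambda/K_1$, and drop the square. The sum of $u_*^j$ and an independent uniform point of $B_{K_1r}$ has density at most $Ke^{-c|u|^2}$. Hence
$$\mathbb P(r\text{ is bad})\lesssim\int\min(1,|h(u)|/r)^3e^{-c|u|^2}du .$$
For $t\ge0$ we have $\sum_{r\in\mathbb D}r^2\min(1,t/r)^3\le4t^2$. Therefore
$$\mathbb E\big[r_*^2\mathbf 1_{r_*\le1}\big]\le\sum_{r\in\mathbb D,\ r\le1}r^2\,\mathbb P(r\text{ is bad})\lesssim\mathcal I .$$

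*Step 3: large bad radii.* If $r_*>1$, then $|h|+|g|>\lambda$ at a point of norm at most $\rho=K(1+|m_0|+|a|)$. The warm start gives $\mathbb P(\rho\ge t)\lesssim e^{-ct^2}$ for $t\ge0$. By Cauchy–Schwarz and Lemma B.3,
$$\begin{aligned}
\mathbb P(r_*>1)&\le\sum_z\mathbb P(\rho\ge|z|-1)^{1/2}\,\mathbb P\Big(\sup_{B(z,1)}(|h|+|g|)>\lambda\Big)^{1/2}\\
&\lesssim\sum_ze^{-c|z|^2}\int_{B(z,1)}|h|^2\lesssim\mathcal I .
\end{aligned}$$

*Step 4: choice of $\ell$.* Steps 1–3 and Lemma B.1 show that, for every admissible $\ell$,
$$\mathbb E\sup_{k\ge n}d_H(\gamma_k,\pi)^2\lesssim\mathcal I+(3/4)^{2n}.$$
Let $c_0\le1$ be the final value of $c$ in (B.1), and let $\ell$ minimize (3.1). Since $d_H\le1$, it remains to show that $\ell$ is admissible when $\beta$ is below a small constant.

We have $\|h\|_{L^1(B_2)}\lesssim\beta$. For each unit vector $v$ there is therefore $u\in B_1$ with
$$|G(u+v)-G(u)-Av|=|h(u+v)-h(u)|\le K\beta .$$
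By (1.3), $\frac12\le|Av|\le2\kappa$ for small $\beta$. Then $h$ is $3\kappa$-Lipschitz, and $h(0)=-b$. If $|b|>1$, then $|h|\ge\frac12$ on $B_{1/(6\kappa)}$, which is impossible for small $\beta$. ∎

## Appendix C. Proof of Theorem 3.2

The first inequality in (3.2) holds by definition, and the second follows from Theorem 3.1. For the third, we use that the log-posterior is affine in the data up to normalization, while the logarithm of a Gaussian density is quadratic.

For $\rho\ge1$, let $\Pi$ be the orthogonal projection of $L^2(B_\rho)$ onto the complement of the polynomials of degree at most two. It acts on vector-valued functions componentwise.

**Lemma C.1.** *In the norm of $L^2(B_\rho)$,*
$$\|\Pi G\|^2+\tfrac14\big\|\Pi|G|^2\big\|^2\le e^{K\rho^2}\mathcal E_{\rm best}(x,\sigma)^2 .$$

*Proof.* The function $X=\Pi\log\pi=\langle\Pi G,\xi\rangle-\frac12\Pi|G|^2$ is a Gaussian vector in $L^2(B_\rho)$. The left side of the claim is $\mathbb E\|X\|^2$. As for any Gaussian vector in a Hilbert space, $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$.

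By Lemma A.1, we can choose $\Omega=\{W\le K\}$ with $\mathbb P(\Omega^c)\le1/12$. Cauchy–Schwarz on $\Omega^c$ then gives
$$\mathbb E\|X\|^2\le2\,\mathbb E\big[\|X\|^2\mathbf 1_\Omega\big].$$
It suffices to show that $\|X\|^2\le e^{K\rho^2}d_H(\pi,\gamma)^2$ on $\Omega$, for every Gaussian density $\gamma$.

On $\Omega$, (A.1) gives $|\log\pi|\le M:=K\rho^2$ on $B_\rho$. Thus $\|X\|^2\le M^2|B_\rho|$. This proves the claim when $d_H(\pi,\gamma)^2\ge e^{-M}|B_\rho|/16$.

Otherwise, Chebyshev's inequality gives $|\sqrt\pi-\sqrt\gamma|\le\frac12e^{-M/2}$ on at least half of $B_\rho$. On that set, $|\log\gamma|\le M+2$. We use the Remez inequality [18]: a quadratic polynomial bounded in absolute value by $t$ on half the volume of a ball is bounded by $K(d)t$ on the whole ball. It gives $|\log\gamma|\le K\rho^2$ on $B_\rho$. By the mean value theorem,
$$|\log\pi-\log\gamma|\le e^{K\rho^2}|\sqrt\pi-\sqrt\gamma|\quad\text{on }B_\rho .$$
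Since $X=\Pi(\log\pi-\log\gamma)$, the claim follows. ∎

Below we use equivalence of norms on polynomials of bounded degree. We apply it componentwise and sum the squares, so its constants do not depend on $N$.

*The bound at the same noise level.* Write $\epsilon=\mathcal E_{\rm best}(x,\sigma)\le1$. Let $Q=G-\Pi G=\ell+q$, where $\ell$ is affine and $q$ is homogeneous of degree two. Equivalence of norms gives $\sup_{B_\rho}|Q|\lesssim\rho$ and $|\ell(u)|\lesssim\rho+|u|$. Hence $\||Q|^2-|G|^2\|\lesssim\rho\|\Pi G\|$, and Lemma C.1 yields
$$\big\|\Pi|Q|^2\big\|\le e^{K\rho^2}\epsilon .$$

The polynomial $\Pi|Q|^2$ has degree at most four, and its homogeneous part of degree four is $|q|^2$. Thus $\sup_{B_\rho}|q|^2\le e^{K\rho^2}\epsilon$. Since $G-\ell=\Pi G+q$ on $B_\rho$, splitting (3.1) at $|u|=\rho$ gives
$$\beta^2\le e^{K_2\rho^2}\epsilon+K_2e^{-c_0\rho^2/2}$$
for a constant $K_2$. Take $\rho^2=\max\big(1,\log(1/\epsilon)/(2K_2)\big)$, or let $\rho\to\infty$ if $\epsilon=0$. This gives $\beta\lesssim\epsilon^\vartheta$.

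*The bound by coarser levels.* Put $\epsilon_k=\mathcal E_{\rm best}(x,2^k\sigma)$ and $\Sigma=\sum_{k\ge0}2^{-k}\epsilon_k$. Let $[\,\cdot\,]_k$ denote the root mean square over $B_{2^k}$. Let $Q_k$ be the polynomial of degree at most two that is closest to $G$ in this norm.

Apply Lemma C.1 with $\rho=1$ to $\mathcal G_{x,2^k\sigma}=2^{-k}G(2^k\cdot)$. It gives $[G-Q_k]_k\lesssim2^k\epsilon_k$, and therefore
$$[Q_{k+1}-Q_k]_k\lesssim2^k(\epsilon_k+\epsilon_{k+1}).$$
So the coefficients of degree $j$ of $Q_{k+1}-Q_k$ are at most $K2^{k(1-j)}(\epsilon_k+\epsilon_{k+1})$ in norm.

Because $[Q_k]_k\le\kappa2^k$, the quadratic coefficients of $Q_k$ tend to zero. By telescoping, those of $Q_0$ are at most $K\Sigma$. Let $\ell$ be the affine part of $Q_0$. Since $\epsilon_i\le2^i\Sigma$, all coefficients of $Q_k-\ell$ are at most $K4^k\Sigma$. Hence $[G-\ell]_k\lesssim16^k\Sigma$. Summing over dyadic annuli,
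$$\beta^2\lesssim\Sigma^2\sum_{k\ge0}2^{kd}\,256^k\,e^{-c_04^{k-1}}\lesssim\Sigma^2 .\qquad∎$$

## Appendix D. Proof of Theorem 3.4

*The formula for $\mathcal V_0$.* If $d\mathcal G-A\in L^2$, Plancherel's theorem gives $\mathcal V_0=\int|d\mathcal G-A|_F^2$. Conversely, suppose that $\mathcal V_0<\infty$. Then $d\mathcal G$ differs from an $L^2$ function by a distribution with Fourier support at $0$, that is, by a polynomial. A polynomial in $L^\infty+L^2$ is constant.

*Upper bound in (b).* Let $F$ be any Lipschitz map with $\mathcal V_s(F)<\infty$, where $0\le s<1$. Define $\beta_F$ by (3.1). With the coordinate vectors $\mathbf e_j$, put
$$h_u(x)=F(x+\sigma u)-F(x)-\sum_ju_j\big(F(x+\sigma\mathbf e_j)-F(x)\big).$$
Then $\beta_F(x,\sigma)^2\le\sigma^{-2}\int|h_u(x)|^2e^{-c_0|u|^2}du$. Away from $\omega=0$ we have $\widehat{h_u}(\omega)=M_u(\sigma\omega)\widehat F(\omega)$, where
$$M_u(\omega)=e^{iu\cdot\omega}-1-\sum_ju_j(e^{i\omega_j}-1),\qquad|M_u(\omega)|\lesssim(1+|u|)^2\min(1,|\omega|)^2 .$$

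The function $M_u(\sigma\cdot)\widehat F$ is square integrable, and $h_u$ is bounded. As above, $h_u$ is an $L^2$ function plus a constant. The constant is zero: $h_u$ is a superposition of differences of translates of the bounded functions $\partial_jF$, so its averages over large balls tend to zero. Plancherel's theorem now gives
$$\sum_{\sigma\in\mathbb D}\sigma^{-2s}\int\beta_F^2\,dx\lesssim\int_{\omega\ne0}|\widehat F|^2\sum_{\sigma\in\mathbb D}\sigma^{-2-2s}\min(1,\sigma|\omega|)^4\,d\omega\le K_s\mathcal V_s(F). \tag{D.1}$$
Taking $F=\mathcal G$ and using Theorem 3.1 proves the upper bound.

*Lower bound in (b).* Let $\psi=\Delta^2\phi$, where $\Delta$ is the Laplacian and $\phi\ge0$ is a nonzero smooth radial function supported in $B_1$. Then $\psi$ is orthogonal to quadratic polynomials, and $\widehat\psi>0$ on $0<|\omega|<\pi/2$. Put $\psi_\sigma=\sigma^{-d}\psi(\cdot/\sigma)$. Lemma C.1 with $\rho=1$ gives
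$$\sigma^{-1}|\psi_\sigma*\mathcal G(x)|=\Big|\int\psi\,\mathcal G_{x,\sigma}\Big|\lesssim\mathcal E_{\rm best}(x,\sigma). \tag{D.2}$$

If $\int\mathcal E_{\rm best}(x,\sigma)^2dx$ is finite, it follows that $\widehat{\mathcal G}$ is square integrable near the annulus $\frac12\le\sigma|\omega|\le1$, and that
$$\sigma^{-2s}\int\mathcal E_{\rm best}(x,\sigma)^2dx\gtrsim\int_{1/2\le\sigma|\omega|\le1}|\omega|^{2+2s}|\widehat{\mathcal G}|^2\,d\omega .$$
Summing over $\sigma\in\mathbb D$ and using $\mathcal E_{\rm best}\le\mathcal E_{\rm UKI}$ completes (b).

*Proof of (a).* Let $B=B(x_0,r)$. Choose a $1/r$-Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ on $B(x_0,2r)$ and vanishes outside $B(x_0,3r)$. The map $F=(\mathcal G-\mathcal G(x_0))\chi$ is $4\kappa$-Lipschitz, and $\mathcal V_0(F)\lesssim|B|$.

For $x\in B$ and $\sigma\le r$, the maps $\mathcal G_{x,\sigma}$ and $F_{x,\sigma}$ agree when $|u|\le r/\sigma$. Elsewhere they differ by at most $5\kappa|u|$. The Gaussian weight in (3.1) therefore gives
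$$\beta(x,\sigma)\le\beta_F(x,\sigma)+K\sigma/r .$$
Now (3.3) follows from Theorem 3.1, from (D.1) with $s=0$, and from $\sum_{\sigma\in\mathbb D,\,\sigma\le r}(\sigma/r)^2\le4/3$. ∎

## Appendix E. Proof of Proposition 4.1

Fix $\bar\theta$. Let $p$ be the joint law of $(\theta,y)$, and let $p^{\rm G}$ be the Gaussian with the same first two moments. Let $\ell$ be the best affine approximation of $\mathcal G_0$ in $L^2$ of the prior. Let $p_\ell$ be the joint law with $\ell$ in place of $\mathcal G_0$.

As in [9], we compare joint laws. The chain rule for relative entropy, and the optimality of moment matching among Gaussians, give
$$\mathbb E\big[{\rm KL}(\pi\|\gamma^{\rm K})\mid\bar\theta\big]\le{\rm KL}(p\|p^{\rm G})\le{\rm KL}(p\|p_\ell)=\frac{\mathbb E[|\mathcal G_0(\theta)-\ell(\theta)|^2\mid\bar\theta]}{2\sigma^2}. \tag{E.1}$$

Put $t=\sigma^2$ and write $\theta=\bar\theta+\sqrt t\,Z$. Let $a_n$ be the squared norm of the component of degree $n$ in the Hermite expansion of $\mathcal G_0$ under $\mathcal N(0,I)$.

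Replacing $Z$ by a copy with correlation $\lambda$ produces a copy $\theta'$ of $\theta$ with correlation $1-t+\lambda t$. Mehler's formula gives
$$\mathbb E\langle\mathcal G_0(\theta),\mathcal G_0(\theta')\rangle=\sum_na_n(1-t+\lambda t)^n .$$
By the same formula in the variable $Z$, the coefficient of $\lambda^k$ is the mean squared norm of the component of degree $k$ in $Z$. Removing $k=0$ and $k=1$ leaves
$$\mathbb E|\mathcal G_0(\theta)-\ell(\theta)|^2=\sum_{n\ge2}a_n\big[1-(1-t)^n-nt(1-t)^{n-1}\big].$$

The bracket divided by $t^2$ is the derivative of $-(1-(1-t)^n)/t$, so its integral over $(0,1)$ is $n-1$. Since $d\sigma/\sigma=dt/(2t)$, (E.1) bounds the integral in the proposition by
$$\tfrac14\sum_{n\ge2}(n-1)a_n\le\tfrac14\sum_{n\ge2}na_n=\tfrac14\,\mathbb E|d\mathcal G_0-\mathbb E\,d\mathcal G_0|_F^2 .\qquad∎$$

## References

[1] D. Z. Huang and J. Huang, Unscented Kalman inversion: efficient Gaussian approximation to the posterior distribution, arXiv:2103.00277, 2021.

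[2] D. Z. Huang, T. Schneider and A. M. Stuart, Iterated Kalman methodology for inverse problems, *J. Comput. Phys.* 463 (2022).

[3] D. Z. Huang, J. Huang, S. Reich and A. M. Stuart, Efficient derivative-free Bayesian inference for large-scale inverse problems, *Inverse Problems* 38 (2022).

[4] Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart, Efficient, multimodal, and derivative-free Bayesian inference with Fisher–Rao gradient flows, arXiv:2406.17263, 2024.

[5] B. Che, D. Z. Huang, X. Mao and W. Wang, Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout, arXiv:2611.19845, 2026.

[6] J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes, The mean-field ensemble Kalman filter: near-Gaussian setting, *SIAM J. Numer. Anal.* 62 (2024).

[7] O. R. A. Dunbar, A. B. Duncan, A. M. Stuart and M.-T. Wolfram, Ensemble inference methods for models with noisy and expensive likelihoods, *SIAM J. Appl. Dyn. Syst.* 21 (2022).

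[8] Á. F. García-Fernández, L. Svensson, M. R. Morelande and S. Särkkä, Posterior linearization filter: principles and implementation using sigma points, *IEEE Trans. Signal Process.* 63 (2015).

[9] M. R. Morelande and Á. F. García-Fernández, Analysis of Kalman filter approximations for nonlinear measurements, *IEEE Trans. Signal Process.* 61 (2013).

[10] C. Schillings, B. Sprungk and P. Wacker, On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems, *Numer. Math.* 145 (2020).

[11] T. Helin and R. Kretschmann, Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems, *Numer. Math.* 150 (2022).

[12] Y. Lu, A. M. Stuart and H. Weber, Gaussian approximations for probability measures on $\mathbb R^d$, *SIAM/ASA J. Uncertain. Quantif.* 5 (2017).

[13] A. Katsevich and P. Rigollet, On the approximation accuracy of Gaussian variational inference, *Ann. Statist.* 52 (2024).

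[14] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[15] J. R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.* 95 (1985).

[16] T. Hytönen and A. Naor, Heat flow and quantitative differentiation, *J. Eur. Math. Soc.* 21 (2019).

[17] S. Campanato, Proprietà di una famiglia di spazi funzionali, *Ann. Scuola Norm. Sup. Pisa* 18 (1964).

[18] Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* 7 (1973).
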